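\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Graph-Theoretic Characterization of Structural Controllability along a Prescribed Switching Sequence for Undirected Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
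\maketitle

\begin{abstract}
This paper studies continuous-time leader-follower consensus networks whose undirected topology runs through a prescribed finite sequence. Liu, Lin and Chen showed that some switching signal and some weights make such a network controllable exactly when the union graph is leader-follower connected. We determine which switching sequences do so, and how many states every other sequence can control. Each link has one positive weight, used in both directions and at every activation. For integrator agents and rationally independent dwell times, the dimension of the reachable subspace equals, for almost all weights, the maximum number of disjoint paths in a layered graph. Asymmetric or time-varying weights and self-feedback cannot increase it. For identical controllable agents of order $d$, the dimension is $d$ times that number for almost all weights, common gains and dwell times. It follows that any $2n-1$ consecutive jointly connected windows make $n$ followers structurally controllable, and that this number is optimal. Examples show that the formula can fail for equal dwell times and for directed links.
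\end{abstract}

\section{Introduction}

Vehicle formations, sensor networks and other groups of agents are often steered through a few leaders, while the remaining agents only react to their neighbors. Whether the group can then be brought to an arbitrary configuration depends on who communicates with whom. When links come and go, it also depends on the order in which they are available. That order is frequently dictated by mobility or by a transmission schedule, and the controller has to work with it.

The leader-follower controllability problem was posed by Tanner \cite{tanner}, and graph symmetries were identified as an obstruction in \cite{rahmani}. Zamani and Lin \cite{zamani} let the link weights be free parameters, in the spirit of structural controllability \cite{lin}, and obtained connectivity as the criterion for a fixed topology. Liu, Lin and Chen \cite{llc} treated switching topologies. Their main theorem states that the system is structurally controllable if and only if the union graph is connected or, with several leaders, leader-follower connected. In their model every topology has its own weights, the two directions of a link are weighted independently, and every follower has a free self-feedback term. Kazemi, Zamani and Chen \cite{kazemi} proved the fixed-topology criterion for symmetric Laplacians without self-feedback. Agents of higher order on a fixed undirected graph are treated in \cite{vector}, and general switched structured systems in \cite{llc2,cactus}. The switching criteria in these papers rest on the rank test of \cite{sun}, in which the switching signal is at the designer's disposal. They do not say which signals work.

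For a prescribed sequence, the question is studied under the name of temporal networks \cite{li}. In discrete time, P\'osfai and H\"ovel \cite{posfai} characterized controllability by disjoint paths in a layered graph, and Srighakollapu, Kalaimani and Pasumarthy \cite{sri} covered undirected links. Both works let the weights change from step to step. In continuous time, the closest work known to us is that of Zhang, Xia and Wang \cite{zxw}. For general structured matrices, they showed that the dimension of the reachable subspace along one sequence is generic in the parameters and dwell times, and they bounded it from above and below. They also showed that the verification problem is at least as hard as structural target controllability.

In this paper we obtain the exact dimension for undirected consensus networks, for every sequence of topologies and every set of target followers. It is the value of a maximum flow. The value is attained with a single positive weight per link, and it cannot be exceeded with all the freedom allowed in \cite{llc}. For integrator agents we assume rationally independent dwell times (Theorem~\ref{thm1}). For identical controllable linear agents we assume generic dwell times and a generic common gain (Theorem~\ref{thm2}). The union graph theorem of \cite{llc} follows in a sharp quantitative form (Corollary~\ref{cor1}). The question raised in \cite{llc} about the switching sequence of least communication cost is answered for the case in which one link is active at a time (Corollary~\ref{cor2}).

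The layered graph is adapted from \cite{posfai}, and the upper bound is a standard cut argument. The difficulty lies in the lower bound. The transition matrices are exponentials of Laplacians that share their parameters, so different path systems can cancel, and Section~V shows that they sometimes do. We express the rank as the minimum of a submodular function of a set of eigenvalues. The smallest minimizer is invariant under a Galois group, and therefore never splits the nonzero spectrum of a connected component. This allows each exponential to be replaced by a permutation matrix.

The paper is organized as follows. Section~II contains the model and the rank lemmas. Section~III treats integrator agents and Section~IV general linear agents, both with any number of leaders. Section~V gives examples, and Section~VI concludes.

\section{Preliminaries and Problem Formulation}

\subsection{Graph Theory Preliminaries}

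There are $n$ followers, forming the set $\cV=\{1,\dots,n\}$, and $n_l\ge1$ leaders. A \emph{topology} is a simple undirected graph on the agents with no edge between two leaders. A \emph{cluster} is the vertex set of a connected component of the subgraph induced by $\cV$. It is \emph{anchored} if one of its members is adjacent to a leader, and \emph{floating} otherwise. A topology is \emph{leader-follower connected} if all its clusters are anchored.

A \emph{switching sequence} is a list $\sigma=(\cG_1,\dots,\cG_K)$ of topologies, with repetitions allowed. Let $\cE_k$ be the edge set of $\cG_k$, let $\cE=\bigcup_k\cE_k$, and let $S_k$ be the union of the anchored clusters of $\cG_k$.

\begin{definition}
The \emph{layered graph} of $\sigma$ has the vertices $(v,k)$, where $v\in\cV$ and $1\le k\le K$. For $k\ge2$, it has an arc from $(v',k-1)$ to $(v,k)$ whenever $v'$ and $v$ lie in the same floating cluster of $\cG_k$, including the case $v'=v$. The vertices $(v,k)$ with $v\in S_k$ are its \emph{sources}. For $T\subseteq\cV$, let $\nu(T)$ be the maximum number of vertex-disjoint paths from sources to $T\times\{K\}$. Paths with a single vertex are allowed.
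\end{definition}

Given a set $Z$ of vertices of the layered graph, put $X_0=\emptyset$ and
\begin{equation}\label{cut}
\begin{split}
Y_k&=S_k\cup\bigcup\{C:\ C\text{ is a floating cluster of }\cG_k,\ C\cap X_{k-1}\ne\emptyset\},\\
X_k&=\{v\in Y_k:\ (v,k)\notin Z\}.
\end{split}
\end{equation}
Then $v\in X_k$ exactly when some path from a source to $(v,k)$ avoids $Z$. By Menger's theorem,
\begin{equation}\label{menger}
\nu(T)=\min\{|Z|:\ X_K\cap T=\emptyset\}.
\end{equation}

\subsection{Multi-agent Structural Controllability along a Switching Sequence}

Let $h=(h_1,\dots,h_K)$ be positive dwell times, and put $t_0=0$ and $t_k=h_1+\dots+h_k$. Each edge $e\in\cE$ has one weight $w_e>0$. On $[t_{k-1},t_k)$, follower $i$ obeys
\begin{equation}\label{law}
\dot x_i=\sum_{j:\,\{i,j\}\in\cE_k}w_{\{i,j\}}(x_j-x_i),
\end{equation}
and the leaders are driven by external inputs. Collecting the follower states in $x$ and the leader states in $z$ gives
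\begin{equation}\label{sys}
\dot x=-L_kx+B_kz,\qquad \dot z=u,\qquad L_k=\sum_{e\in\cE_k}w_eb_eb_e^\top .
\end{equation}
Here $B_k$ contains the weights of the active leader edges. With $\delta_i$ denoting the $i$th unit vector, $b_e=\delta_i-\delta_j$ if $e$ joins followers $i<j$, and $b_e=\delta_i$ if $e$ joins follower $i$ to a leader.

The matrix $L_k$ is block diagonal, with a block $L_{k,C}$ for each cluster $C$. If $C$ is anchored, the block is positive definite, and we put $\bar L_{k,C}=L_{k,C}$. If $C$ is floating, the kernel of the block is spanned by the all-ones vector $\one$. For floating $C$ with $|C|\ge2$, choose a rational matrix $Q_C$ whose columns form a basis of $\one^\perp\subset\bR^C$, and put
\[
Q_C^+=(Q_C^\top Q_C)^{-1}Q_C^\top,\qquad \bar L_{k,C}=Q_C^+L_{k,C}Q_C .
\]
Together, the eigenvalues of the matrices $\bar L_{k,C}$ are the nonzero eigenvalues of $L_k$.

For $T\subseteq\cV$, let $\cR_T$ be the space of all $x_T(t_K)=(x_v(t_K))_{v\in T}$ that can be reached from the zero state with $z(t_K)=0$. Since $z(t_K)$ can be given any value, the reachable pairs $(x_T(t_K),z(t_K))$ form a space of dimension $\dim\cR_T+n_l$. In particular, the whole system is controllable on $[0,t_K]$ if and only if $\dim\cR_{\cV}=n$.

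\begin{definition}
System \eqref{sys} is \emph{structurally controllable along $\sigma$} if it is controllable on $[0,t_K]$ for some positive weights and dwell times.
\end{definition}

\begin{lemma}\label{generic}
If $\dim\cR_T\ge r$ at one point $(w^0,h^0)$, then the same holds for almost all $(w,h)$. It also holds at $(w,h^0)$ for almost all $w$.
\end{lemma}
\begin{IEEEproof}
The number $\dim\cR_T+n_l$ is the rank of a principal submatrix of the reachability Gramian, whose entries are real analytic in $(w,h)$. An analytic function on a connected open set either vanishes identically or vanishes only on a null set. Apply this to the minors.
\end{IEEEproof}

By a \emph{signed sum} of a finite family of numbers we mean a linear combination with coefficients in $\{0,1,-1\}$, not all zero.

\subsection{Rank of Parametrized Matrices}

The next formula is known from the theory of rank-one matrix completion \cite{lovasz,murota,soma}. We include its short proof.

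\begin{lemma}\label{minmax}
Let $M$ be a complex matrix, and let $p_j$ and $q_j$, for $j$ in a finite set $J$, be columns and rows of matching sizes. For $\Omega\subseteq J$ put
\[
f(\Omega)=\rank\begin{bmatrix}M&(p_j)_{j\in\Omega}\\ (q_j)_{j\notin\Omega}&0\end{bmatrix}.
\]
Then $\max_{\theta\in\bC^J}\rank\big(M+\sum_j\theta_jp_jq_j\big)=\min_\Omega f(\Omega)$. Moreover, the intersection of two minimizers of $f$ is a minimizer.
\end{lemma}
\begin{IEEEproof}
The maximum is the rank obtained when the $\theta_j$ are indeterminates. If $N,p,q$ have entries in a field and $\theta$ is a new indeterminate, then
\[
\rank(N+\theta pq)=\min\left\{\rank\begin{bmatrix}N&p\end{bmatrix},\ \rank\begin{bmatrix}N\\q\end{bmatrix}\right\}.
\]
Indeed, the left side lies between $\rank N$ and the right side. These two differ only if $p$ is outside the column space of $N$ and $q$ is outside its row space. In that case $\ker(N+\theta pq)=\ker N\cap\ker q$, and both sides equal $\rank N+1$. Applying this identity to each $\theta_j$ in turn proves the formula.

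Next, $f(\Omega)+|\Omega|$ is the dimension of the space spanned by the columns of $\left[\begin{smallmatrix}M\\(q_j)_{j\in J}\end{smallmatrix}\right]$ and the vectors $\left[\begin{smallmatrix}p_j\\0\end{smallmatrix}\right]$, $\left[\begin{smallmatrix}0\\\delta_j\end{smallmatrix}\right]$ with $j\in\Omega$. The dimension formula for a sum of subspaces gives
\[
f(\Omega\cap\Omega')+f(\Omega\cup\Omega')\le f(\Omega)+f(\Omega'),
\]
which proves the second claim.
\end{IEEEproof}

The following lemma is our main tool. Its proof uses the familiar principle that a canonical extremal object is Galois invariant, as in the descent of the Harder--Narasimhan filtration \cite{hn}.

\begin{lemma}\label{galois}
Let $\bF$ be a subfield of $\bR$. Let $M$ and $U_a,A_a,V_a$, for $a$ in a finite set $\cI$, be matrices over $\bF$ of matching sizes. Suppose that each $A_a$ is square and has a characteristic polynomial that is irreducible over $\bF$. Let $J$ be the set of pairs $(a,\lambda)$ with $\lambda$ an eigenvalue of $A_a$, and let $P_{a,\lambda}$ be the corresponding spectral projection. Then each $P_{a,\lambda}$ has rank one, and for arbitrary matrices $\Theta_a$ of the same sizes as the $A_a$,
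\[
\max_{\theta\in\bC^J}\ \rank\Big(M+\sum_{(a,\lambda)\in J}\theta_{a,\lambda}U_aP_{a,\lambda}V_a\Big)\ \ge\ \rank\Big(M+\sum_{a\in\cI}U_a\Theta_aV_a\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $\bK\subset\bC$ be the splitting field over $\bF$ of the product of the characteristic polynomials. Its Galois group acts on $J$ by $g(a,\lambda)=(a,g\lambda)$. By irreducibility, each $A_a$ has simple eigenvalues, and the orbits are the sets $J_a$ of pairs with first entry $a$. For $j=(a,\lambda)$, write $P_j=\varphi_j\psi_j$ with a right eigenvector $\varphi_j$ and a left eigenvector $\psi_j$ over $\bK$. Apply Lemma~\ref{minmax} with $p_j=U_a\varphi_j$ and $q_j=\psi_jV_a$.

An automorphism $g$ fixes $M,U_a,A_a,V_a$. It therefore maps $\varphi_j$ and $\psi_j$ to nonzero multiples of $\varphi_{gj}$ and $\psi_{gj}$. Field automorphisms preserve rank, so $f(g\Omega)=f(\Omega)$. The intersection $\Omega_0$ of all minimizers is thus an invariant minimizer. Hence $\Omega_0=\bigcup_{a\in\cI_0}J_a$ for some $\cI_0\subseteq\cI$.

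The right eigenvectors of each $A_a$ form a basis, and so do the left ones. The maximum in the statement is therefore
\[
f(\Omega_0)=\rank N,\qquad N=\begin{bmatrix}M&(U_a)_{a\in\cI_0}\\ (V_a)_{a\notin\cI_0}&0\end{bmatrix}.
\]
The claim now follows from the factorization
\[
M+\sum_aU_a\Theta_aV_a=\begin{bmatrix}I&(U_a\Theta_a)_{a\notin\cI_0}\end{bmatrix}N\begin{bmatrix}I\\(\Theta_aV_a)_{a\in\cI_0}\end{bmatrix}.
\]
\end{IEEEproof}

No independence between different $A_a$ is required, and they may even coincide. This is what permits repeated topologies and shared weights.

\section{Structural Controllability of Multi-agent System with Integrator Agents}

We first need two facts about the spectrum of a weighted Laplacian. The first is proved by dividing the variables between the factors, a standard device for multi-affine determinants; compare \cite[Lemma 4.1]{biane}.

\begin{lemma}\label{irred}
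If the weights are algebraically independent over a subfield $\bF_0$ of $\bR$, then each polynomial $\chi(s,w)=\det(sI+\bar L_{k,C})$ is irreducible over $\bF_0(w)$.
\end{lemma}
\begin{IEEEproof}
Regard the weights as indeterminates, and suppose that $\chi$ is reducible. By Gauss's lemma, $\chi=\chi_1\chi_2$ with factors in $\bF_0[w][s]$ that are monic and of positive degree in $s$.

Let $e\in\cE_k$ have an end in $C$. The variable $w_e$ multiplies a matrix of rank one and appears in the trace, so $\chi$ has degree exactly one in $w_e$. Thus $w_e$ occurs in exactly one factor. A factor containing no weight would divide $\chi(s,0)$, which is a power of $s$. This is impossible, because $\bar L_{k,C}$ is nonsingular for positive weights. So both factors contain weights. Since $C$ is connected, there are edges $e,e'$ with a common follower such that $w_e$ occurs in $\chi_1$ and $w_{e'}$ in $\chi_2$.

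Set $s=1$, $w_e=\alpha$, $w_{e'}=\beta$, and all other weights to zero. Then $\chi$ becomes a product $p(\alpha,\beta)=p_1(\alpha)p_2(\beta)$ with $p(0,0)=1$. Hence $p(\alpha,\beta)=p(\alpha,0)p(0,\beta)$. On the other hand,
\[
p(\alpha,\beta)=\det(I+\alpha b_eb_e^\top+\beta b_{e'}b_{e'}^\top)=p(\alpha,0)p(0,\beta)-(b_e^\top b_{e'})^2\alpha\beta .
\]
Since $b_e^\top b_{e'}=\pm1$, this is a contradiction.
\end{IEEEproof}

\begin{lemma}\label{scales}
Fix positive numbers $\kappa_e$, $e\in\cE$, that are linearly independent over $\bQ$, and let $w_e=\varepsilon^{\kappa_e}$. Fix $k$, and let $\lambda_1\ge\dots\ge\lambda_r$ be the nonzero eigenvalues of $L_k$. There are distinct edges $e_1,\dots,e_r$ and positive rational numbers $\rho_1,\dots,\rho_r$ such that $\lambda_i\sim\rho_i\varepsilon^{\kappa_{e_i}}$ as $\varepsilon\downarrow0$.
\end{lemma}
\begin{IEEEproof}
The number $r$ is the dimension of the span of the $b_e$, $e\in\cE_k$. Let $e_i$ be the edge of $\cE_k$ with least exponent whose vector is outside the span of $b_{e_1},\dots,b_{e_{i-1}}$. Then $\kappa_{e_1}<\dots<\kappa_{e_r}$.

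Suppose that $f_1,\dots,f_i\in\cE_k$ have independent vectors and increasing exponents. For each $l\le i$, one of $b_{f_1},\dots,b_{f_l}$ is outside the span of $b_{e_1},\dots,b_{e_{l-1}}$, so $\kappa_{f_l}\ge\kappa_{e_l}$. Thus $\{e_1,\dots,e_i\}$ is the unique independent set of size $i$ with least total exponent. By the Cauchy--Binet formula, the $i$th elementary symmetric function $E_i$ of the eigenvalues satisfies
\[
E_i\sim g_i\,\varepsilon^{\kappa_{e_1}+\dots+\kappa_{e_i}},
\]
where the positive integer $g_i$ is the Gram determinant of $b_{e_1},\dots,b_{e_i}$.

Since $\lambda_1\cdots\lambda_i\le E_i\le\binom ri\lambda_1\cdots\lambda_i$, each ratio $\lambda_i/\varepsilon^{\kappa_{e_i}}$ stays between two positive constants. Hence $\lambda_{i+1}/\lambda_i\to0$, and so $E_i\sim\lambda_1\cdots\lambda_i$. The claim follows with $\rho_i=g_i/g_{i-1}$ and $g_0=1$.
\end{IEEEproof}

We can now state the main result.

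\begin{theorem}\label{thm1}
Let $\sigma$ be any switching sequence of undirected topologies, and let $T\subseteq\cV$.
\begin{enumerate}
\item[(i)] For all weights and dwell times, $\dim\cR_T\le\nu(T)$. This remains true if the weights in \eqref{law} are asymmetric, of either sign and piecewise continuous in time, and if terms $w_{ii}(t)x_i$ are added.
\item[(ii)] If $h_1,\dots,h_K$ are linearly independent over $\bQ$, then $\dim\cR_T=\nu(T)$ for almost all $w\in\bR_{>0}^{\cE}$.
\end{enumerate}
In particular, system \eqref{sys} is structurally controllable along $\sigma$ if and only if $\nu(\cV)=n$.
\end{theorem}

\begin{IEEEproof}
\emph{Necessity, part (i):} Let $Z$ attain the minimum in \eqref{menger}. Consider a trajectory from the zero state with $x_v(t_k)=0$ for all $(v,k)\in Z$. We claim that $x(t_k)$ is supported in $X_k$. This is clear for $k=0$. During the $k$th interval, a floating cluster obeys a homogeneous linear equation in its own states. If it misses $X_{k-1}$, it starts at zero and stays there. So $x(t_k)$ is supported in $Y_k$, and hence in $X_k$.

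It follows that $x_T(t_K)=0$. By linearity, $x_T(t_K)$ is, for every input, a linear function of the $|Z|=\nu(T)$ values $x_v(t_k)$, $(v,k)\in Z$. This proves (i).

\emph{Sufficiency, part (ii):} By Lemma~\ref{generic}, it suffices to find one positive weight vector with $\dim\cR_T\ge\nu(T)$.

\emph{Step 1: Choice of weights.} Consider the family of all numbers $h_k\lambda$, where $1\le k\le K$ and $\lambda$ runs over the nonzero eigenvalues of $L_k$ with multiplicity. We want weights for which
\begin{equation}\label{diss}
\text{no signed sum of this family is zero.}
\end{equation}
Take the weights of Lemma~\ref{scales}. In a given signed sum, let $\kappa$ be the least exponent of $\varepsilon$ that occurs. Each $k$ contributes at most one term with this exponent. The sum divided by $\varepsilon^\kappa$ thus tends to a nontrivial rational combination of $h_1,\dots,h_K$, which is not zero.

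There are finitely many signed sums, so \eqref{diss} holds for small $\varepsilon$. By continuity of eigenvalues it holds on a nonempty open set of positive weights. Fix $w$ in this set with entries algebraically independent over $\bQ$, and put $\bF=\bQ(w)$. We shall use the weights $\tau w$ for a suitable $\tau>0$.

\emph{Step 2: Anchored clusters.} Let $C$ be an anchored cluster of $\cG_k$, and let $B_{k,C}\ne0$ consist of the corresponding rows of $B_k$. The controllable subspace of $(-L_{k,C},B_{k,C})$ is nonzero, invariant and defined over $\bF$. By Lemma~\ref{irred}, it is the whole space. Different anchored clusters have disjoint spectra by \eqref{diss}. The Hautus test then shows that $x_{S_k}$ is controllable with $z$ as input. The Kalman test shows that this persists when the weights are multiplied by $\tau$ and the integrators $\dot z=u$ are added.

Therefore, in the $k$th interval, we can give $x_{S_k}$ any final value and return $z$ to zero. The floating clusters are unaffected by the input. Hence $\cR_T$ consists of the vectors $(y_K)_T$ generated by
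\begin{equation}\label{rec}
y_0=0,\qquad y_k=\Phi_ky_{k-1}+D_k\xi_k,\qquad \xi_k\in\bR^n .
\end{equation}
Here $D_k$ is the coordinate projection onto $S_k$. The matrix $\Phi_k$ is block diagonal, with block $0$ on each anchored cluster and $\exp(-\tau h_kL_{k,C})$ on each floating cluster $C$.

\emph{Step 3: Linearization.} For any matrices $\Phi_k$, let $\cM$ be the matrix of the map
\[
(y_1,\dots,y_K,\xi_1,\dots,\xi_K)\mapsto\big((y_k-\Phi_ky_{k-1}-D_k\xi_k)_{k=1}^K,\ (y_K)_T\big).
\]
Its first $nK$ rows are independent, and their kernel is the solution set of \eqref{rec}. Thus
\begin{equation}\label{rk}
\rank\cM=nK+\dim\{(y_K)_T:\ \eqref{rec}\text{ holds}\}.
\end{equation}
Let $\cI$ be the set of pairs $a=(k,C)$ in which $k\ge2$ and $C$ is a floating cluster of $\cG_k$ with $|C|\ge2$. For $a\in\cI$, replace the corresponding block of $\Phi_k$ by
\begin{equation}\label{block}
|C|^{-1}\one\one^\top+Q_C\Theta_aQ_C^+
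\end{equation}
with a free matrix $\Theta_a$. Each block appears once in $\cM$, so
\[
\cM=M+\sum_{a\in\cI}U_a\Theta_aV_a
\]
with rational matrices $M,U_a,V_a$. The actual system corresponds to $\Theta_a=\exp(\tau h_kA_a)$, where $A_a=-\bar L_{k,C}$.

\emph{Step 4: Permutations.} Take $\nu(T)$ disjoint paths in the layered graph. For $a=(k,C)\in\cI$, their arcs from layer $k-1$ to layer $k$ define an injective map from a subset of $C$ into $C$. Extend it to a permutation of $C$, with matrix $\Pi_a$. This matrix fixes $\one$ and preserves $\one^\perp$. It is therefore of the form \eqref{block}, with $\Theta_a=Q_C^+\Pi_aQ_C$.

Use these blocks in \eqref{rec}, and let $(v_j,j),\dots,(v_K,K)$ be one of the paths. Choosing $\xi_j=\delta_{v_j}$ and all other $\xi_k$ zero gives $y_K=\delta_{v_K}$. The paths have different endpoints, so \eqref{rk} gives $\rank\cM\ge nK+\nu(T)$ for this choice of the $\Theta_a$.

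\emph{Step 5: Return to the exponentials.} By Lemmas~\ref{galois} and~\ref{irred} and Step~4, the matrix $M+\sum_{j=(a,\lambda)\in J}\theta_jU_aP_jV_a$ has a minor of order $nK+\nu(T)$ that is a nonzero polynomial in $\theta$. Each $P_j$ has rank one, so this minor has the form
\begin{equation}\label{minor}
\sum_{\Omega\subseteq J}c_\Omega\prod_{j\in\Omega}\theta_j .
\end{equation}
The actual system is obtained by setting $\theta_j=\exp(\tau\mu_j)$, where $\mu_j=h_k\lambda$ for $j=((k,C),\lambda)$. By \eqref{diss}, the sums $\sum_{j\in\Omega}\mu_j$ are pairwise different. Exponential functions with different exponents are linearly independent, so \eqref{minor} is nonzero for some $\tau>0$. At the weights $\tau w$, equation \eqref{rk} gives $\dim\cR_T\ge\nu(T)$.
\end{IEEEproof}

\begin{remark}
Route the arcs of each floating cluster through one auxiliary vertex of unlimited capacity, and give the original vertices capacity one. The resulting flow network has $O(nK)$ arcs and needs at most $n$ augmentations. Once the clusters are known, $\nu(T)$ is therefore computed in $O(n^2K)$ time.
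\end{remark}

\begin{remark}
The weights need not be tuned to the sequence. Fix rationally independent dwell times $h_1,h_2,\dots$ and assign a weight to every possible link. There are only countably many pairs $(\sigma,T)$, so almost every assignment attains $\nu(T)$ for all of them at once.
\end{remark}

We next relate Theorem~\ref{thm1} to the union graph. A \emph{jointly connected window} is a block of consecutive topologies whose union is leader-follower connected.

\begin{corollary}\label{cor1}
If $\sigma$ is a concatenation of $N\ge1$ jointly connected windows, then
\[
\nu(\cV)\ge\min\{n,\lceil N/2\rceil\}.
\]
For all $n$ and $N$, some such sequence attains equality. In particular, system \eqref{sys} is structurally controllable along every concatenation of $2n-1$ such windows, and $2n-1$ cannot be lowered.
\end{corollary}
\begin{IEEEproof}
Suppose that $\nu=\nu(\cV)<n$, and let $Z$ attain \eqref{menger}. In \eqref{cut} we have $X_{k-1}\subseteq Y_k\supseteq X_k$ and $X_0=X_K=\emptyset$. Hence
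\begin{equation}\label{gain}
\sum_k|Y_k\setminus X_{k-1}|=\sum_k|Y_k\setminus X_k|\le|Z|=\nu ,
\end{equation}
and consequently $|Y_k|\le\nu<n$ for all $k$.

Suppose that some window contributes to neither sum. Then $X_{k-1}$, $Y_k$ and $X_k$ equal one set $X\ne\cV$ throughout that window. In each of its topologies, $X$ is a union of clusters that includes all the anchored ones. So no edge of the window joins $\cV\setminus X$ to $X$ or to a leader, which is a contradiction. Every window thus contributes to \eqref{gain}, and $N\le2\nu$.

For equality we may assume $q=\lceil N/2\rceil<n$. Take the path $0,1,\dots,n$ with leader $0$, and activate one edge at a time. Run $q$ windows in the order $\{n-1,n\},\dots,\{0,1\}$, followed by $q$ windows in the opposite order. If $Z$ has no vertex in the first $q$ windows, then \eqref{cut} gives the set $\{1,\dots,q\}$ at their end. In a later window that starts with the set $\{1,\dots,i\}$, put $(i,k)$ into $Z$ at the step $k$ that activates $\{i-1,i\}$. That window ends with $\{1,\dots,i-1\}$. Hence $X_K=\emptyset$ and $\nu(\cV)\le|Z|=q$. If $N$ is odd, merge two adjacent windows.
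\end{IEEEproof}

\begin{remark}
The union graph criterion of \cite{llc} follows. If the union of the available topologies is leader-follower connected, run through all of them $2n-1$ times, in any order on each pass. If it is not, some follower lies on no path from a source, whatever the sequence, and Theorem~\ref{thm1}(i) excludes controllability.
\end{remark}

\begin{corollary}\label{cor2}
Let the available links form a leader-follower connected graph. Suppose that each topology consists of one of these links, and that each activation of link $e$ costs $c_e>0$. Let $\dist(v)$ be the least cost of a path from a leader to $v$. Then the least total cost of a sequence along which \eqref{sys} is structurally controllable is $\sum_{v\in\cV}\dist(v)$.
\end{corollary}
\begin{IEEEproof}
Such a sequence has $n$ disjoint paths by Theorem~\ref{thm1}. Let $I_k$ be the set of followers they occupy in layer $k$, so that $I_0=\emptyset$ and $I_K=\cV$. If step $k$ activates a link $e$ between two followers, then $I_k$ is $I_{k-1}$ or its image under the exchange of these two. If $e$ joins follower $i$ to a leader, then $I_k\subseteq I_{k-1}\cup\{i\}$. In both cases $\sum_{v\in I_k}\dist(v)$ increases by at most $c_e$. This gives the lower bound.

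Conversely, treat the followers in order of nonincreasing distance. For each follower $v$, activate the links of a cheapest path to $v$ in order, starting at the leader. This defines a path in the layered graph that moves to $v$ and stays there. The intermediate followers are strictly closer to the leaders than $v$, so they have not yet been treated. The $n$ paths are therefore disjoint, and Theorem~\ref{thm1} applies.
\end{IEEEproof}

\section{Structural Controllability of Multi-agent System with General Linear Agents}

We now let each agent have a state in $\bR^d$. Fix a controllable pair $(F,G)$ with $F\in\bR^{d\times d}$ and $G\in\bR^{d\times m}$. The followers and leaders obey
\begin{equation}\label{sys2}
\dot x_i=Fx_i+GH\sum_{j:\,\{i,j\}\in\cE_k}w_{\{i,j\}}(x_j-x_i),\qquad \dot z_l=Fz_l+Gu_l ,
\end{equation}
where one gain $H\in\bR^{m\times d}$ is used by all followers at all times. Define $\cR_T\subseteq\bR^{d|T|}$ as before. Since the leaders are controllable, Lemma~\ref{generic} holds for the parameters $(w,H,h)$, with $dn_l$ in place of $n_l$ in its proof.

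Put $\phi(s,H)=\det(sI-F+GH)$. Let $\Lambda_k$ be the family of all eigenvalues of the matrices $F-\lambda GH$, where $\lambda$ runs over the nonzero eigenvalues of $L_k$. All eigenvalues are counted with multiplicity.

\begin{lemma}\label{irred2}
Let $\bF_0\subset\bR$ be a field containing the entries of $F$ and $G$. If the entries of $(w,H)$ are algebraically independent over $\bF_0$, then the characteristic polynomial of each matrix $I\otimes F-\bar L_{k,C}\otimes GH$ is irreducible over $\bF_0(w,H)$.
\end{lemma}
\begin{IEEEproof}
We first show that $\phi$ is irreducible over $\bC$ as a polynomial in $s$ and the entries of $H$. Since $\phi$ is monic in $s$, a proper factorization can be taken with monic factors of positive degree in $s$. Heymann's lemma \cite{heymann} states that there are a matrix $H_0$ and a vector $g$ for which $(F-GH_0,Gg)$ is controllable. Restrict $H$ to the matrices $H_0+gc^\top$. By the controller canonical form, the $d$ lower coefficients of $\phi$ are then an invertible affine function of $c$. The factorization would thus restrict to one of the generic monic polynomial of degree $d$, which is irreducible.

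Let $\bK$ be the splitting field over $\bF_0(w)$ of the characteristic polynomial of $\bar L_{k,C}$. The entries of $H$ remain algebraically independent over $\bK$. The polynomial in the statement is $\prod_\lambda\phi(s,\lambda H)$, taken over the eigenvalues of $\bar L_{k,C}$. These eigenvalues are nonzero, and they are distinct by Lemma~\ref{irred}. Each factor is irreducible over $\bK(H)$ by the first paragraph and Gauss's lemma. The factors are different, because their coefficients of $s^{d-1}$ are $\lambda\tr(GH)-\tr F$ and $\tr(GH)\ne0$.

Extend the Galois group of $\bK$ over $\bF_0(w)$ to $\bK(H)$ by fixing $H$. By Lemma~\ref{irred}, it permutes the factors transitively. A nonconstant divisor defined over $\bF_0(w,H)$ contains one factor, and hence all of them.
\end{IEEEproof}

\begin{lemma}\label{nonres}
Fix $k$ and $\gamma\in\bC$. For almost all $(w,H)$, no signed sum of $\Lambda_k$ equals $\gamma$.
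\end{lemma}
\begin{IEEEproof}
Let $r=\rank L_k$, which we may assume positive. For free variables $\lambda_1,\dots,\lambda_r$, let $\Psi(\lambda_1,\dots,\lambda_r,H)$ be the product of $\gamma-\zeta$ over all signed sums $\zeta$ of the $rd$ roots of $\prod_i\phi(s,\lambda_iH)$. This product is symmetric in the roots. It is therefore a polynomial in $(\lambda_1,\dots,\lambda_r,H)$, symmetric in the $\lambda_i$. Substituting the nonzero eigenvalues of $L_k$ gives a polynomial in $(w,H)$, and we must show that it is not zero.

Let $\Sigma_0$ be the finite set of signed sums of the eigenvalues of $F$. By pole placement, fix $H$ such that no signed sum of the eigenvalues of $F-GH$ lies in $\Sigma_0$. For $\beta\in\bC$, consider the product of $\beta-\zeta$ over all signed sums $\zeta$ of the eigenvalues of $F-\lambda GH$. This is a polynomial in $\lambda$. It is nonzero at $\lambda=1$ if $\beta\in\Sigma_0$, and at $\lambda=0$ otherwise. So any given $\beta$ occurs as a signed sum for only finitely many $\lambda$.

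We can therefore choose $\lambda_1,\dots,\lambda_r$ one after another, each avoiding a finite set, so that no signed sum of the accumulated roots equals $\gamma$. Thus $\Psi(\cdot,H)$ is a nonzero polynomial. Finally, substitute the eigenvalues from Lemma~\ref{scales}. Since the $\kappa_e$ are rationally independent, different monomials in the $\lambda_i$ have different orders in $\varepsilon$. One monomial dominates, and $\Psi\ne0$ for small $\varepsilon$.
\end{IEEEproof}

\begin{theorem}\label{thm2}
Let $(F,G)$ be controllable, let $\sigma$ be any switching sequence of undirected topologies, and let $T\subseteq\cV$. System \eqref{sys2} satisfies $\dim\cR_T\le d\,\nu(T)$ for all $(w,H,h)$, with equality for almost all $(w,H,h)$. In particular, some weights, gain and dwell times make it controllable along $\sigma$ if and only if $\nu(\cV)=n$.
\end{theorem}

\begin{IEEEproof}
\emph{Necessity:} The proof of Theorem~\ref{thm1}(i) applies, with each vertex of $Z$ now carrying $d$ numbers.

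\emph{Sufficiency:} Let $\Sigma$ be the countable additive group generated by the eigenvalues of $F$, and put $\Sigma_h=h_1\Sigma+\dots+h_K\Sigma$. Almost every $(w,H,h)$ has the following properties.
\begin{enumerate}
\item[(a)] For each $k$, no signed sum of $\Lambda_k$ lies in $\Sigma$.
\item[(b)] No signed sum of the combined family $h_1\Lambda_1,\dots,h_K\Lambda_K$ lies in $\Sigma_h$.
\item[(c)] The entries of $(w,H)$ are algebraically independent over the field $\bF_0$ generated by the entries of $F$, $G$ and $\exp(h_1F),\dots,\exp(h_KF)$.
\end{enumerate}
Indeed, (a) follows from Lemma~\ref{nonres}. Given (a), property (b) fails only when $h$ is a zero of one of countably many nonzero linear forms. For each $h$ the field $\bF_0$ is countable, so (c) holds for almost all $(w,H)$. The exceptional sets are Borel, and Fubini's theorem applies. Fix such a triple, put $\bF=\bF_0(w,H)$, and consider the dwell times $\tau h$.

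We first treat the anchored followers of $\cG_k$ together with the leaders. Let $L_{k,S}$ and $B_{k,S}$ be the parts of $L_k$ and $B_k$ that belong to $S_k$. These agents form the system
\[
\big(I\otimes F-\tilde L\otimes GH,\ \tilde B\otimes G\big),\qquad
\tilde L=\begin{bmatrix}L_{k,S}&-B_{k,S}\\0&0\end{bmatrix},\quad
\tilde B=\begin{bmatrix}0\\I\end{bmatrix}.
\]
By (a), the nonzero eigenvalues of $L_k$ are distinct. Hence $(\tilde L,\tilde B)$ is controllable, as in Step~2 of Theorem~\ref{thm1}. The matrix $\tilde L$ is diagonalizable because $L_{k,S}$ is positive definite. By (a) again, the matrices $F-\lambda GH$ for different eigenvalues $\lambda$ of $\tilde L$, including $0$, have disjoint spectra.

Every left eigenspace of $I\otimes F-\tilde L\otimes GH$ is therefore a tensor product $\mathcal Y\otimes\mathcal Z$ of left eigenspaces of $\tilde L$ and of some $F-\lambda GH$. By the Hautus test, right multiplication by $\tilde B$ is injective on $\mathcal Y$. Since feedback preserves controllability, right multiplication by $G$ is injective on $\mathcal Z$. The tensor product of these maps is injective, so the system is controllable.

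Thus \eqref{rec} and \eqref{rk} apply with $dn$ in place of $n$ and $D_k\otimes I_d$ in place of $D_k$. The block of a floating singleton is $\exp(\tau h_kF)$. For $a=(k,C)\in\cI$, the block is
\[
|C|^{-1}\one\one^\top\otimes\exp(\tau h_kF)+(Q_C\otimes I_d)\,\Theta_a\,(Q_C^+\otimes I_d),
\]
where $\Theta_a=\exp(\tau h_kA_a)$ and $A_a=I\otimes F-\bar L_{k,C}\otimes GH$. Letting the $\Theta_a$ be free gives $\cM=M(\tau)+\sum_aU_a\Theta_aV_a$. Here $U_a,V_a$ are rational, and $M(1)$ has entries in $\bF$.

For $\tau=1$, choose $\Theta_a=(Q_C^+\Pi_aQ_C)\otimes\exp(h_kF)$, with $\Pi_a$ as in Step~4. The block becomes $\Pi_a\otimes\exp(h_kF)$. Each path then carries a free vector of $\bR^d$ to its endpoint through invertible maps, so $\rank\cM\ge dnK+d\nu(T)$.

Apply Lemmas~\ref{galois} and~\ref{irred2} with $M=M(1)$. They give a minor of this order of $M(\tau)+\sum_j\theta_jU_aP_jV_a$ that has the form \eqref{minor}, with coefficients $c_\Omega(\tau)$ not all zero at $\tau=1$. Each $c_\Omega(\tau)$ is a polynomial in the entries of the matrices $\exp(\tau h_kF)$. It is thus a finite combination of functions $\tau^l\exp(\gamma\tau)$ with $\gamma\in\Sigma_h$.

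Substitute $\theta_j=\exp(\tau\mu_j)$ as in Step~5. By (b), the exponents arising from different sets $\Omega$ lie in different cosets of $\Sigma_h$. The functions $\tau^l\exp(\gamma\tau)$ with different pairs $(l,\gamma)$ are linearly independent, so the minor is nonzero for some $\tau>0$. Hence $\dim\cR_T\ge d\nu(T)$ at $(w,H,\tau h)$, and Lemma~\ref{generic} completes the proof.
\end{IEEEproof}

The criterion does not involve $(F,G)$. Corollaries~\ref{cor1} and~\ref{cor2} therefore hold unchanged for \eqref{sys2} when $H$ is counted among the free parameters. In particular, the number of windows needed does not grow with $d$.

\section{Numerical Examples}

We give three examples, each with a single leader $0$. When an edge $\{i,j\}$ forms a floating cluster for a time $t$, it replaces $x_i$ by $(1-\alpha_{ij})x_i+\alpha_{ij}x_j$, and symmetrically for $x_j$. Here $\alpha_{ij}=(1-\exp(-2w_{\{i,j\}}t))/2\in(0,1/2)$.

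The first example is the first network considered in \cite{llc}. Topology $\cG_a$ has the edges $\{0,2\},\{1,3\}$, and $\cG_b$ has the edges $\{0,3\},\{1,2\}$. Along $(\cG_a,\cG_b)$ the union graph is connected and the input influences every follower. Nevertheless, the layered graph has only two sources, and no weights give controllability. Along $(\cG_a,\cG_b,\cG_a)$ there are three disjoint paths:
\[
(2,1)\to(1,2)\to(1,3),\qquad (3,2)\to(3,3),\qquad (2,3).
\]
To check this directly, let $\alpha=\alpha_{12}$ in the second interval and $\beta=\alpha_{13}$ in the third. The three sources produce the columns of the determinant
\[
\det\begin{bmatrix}\alpha(1-\beta)&\beta&0\\0&0&1\\\alpha\beta&1-\beta&0\end{bmatrix}=-\alpha(1-2\beta)\ne0 .
\]

The second example shows that the assumption on the dwell times in Theorem~\ref{thm1}(ii) cannot be dropped. There are followers $1,2,3,4$ and sixteen auxiliary followers. Every topology has one edge, and every dwell time is $1$. Write $[i\to j]$ for the three steps $\{i,j\},\{0,i\},\{i,p\}$, where $p$ is a new auxiliary follower at each use. Put
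\[
W=\big([1\to3],[2\to1],[3\to2],\{3,4\},[3\to2]\big),\qquad
\sigma=\big(\{0,4\},W,W,\{0,4\},W,W\big).
\]
Let $T$ consist of $1$, $2$ and the auxiliary followers.

Each auxiliary follower is reached by a path that starts at the preceding step $\{0,i\}$. A further path starts at the first step $\{0,4\}$. In the four copies of $W$ it moves along $4\to3\to2$, then $2\to1$, then $1\to3\to2$, and then $2\to1$. The last path starts at the second step $\{0,4\}$, waits, and moves along $4\to3\to2$ in the fourth copy. These paths are disjoint, so $\nu(T)=18$.

Now consider a trajectory from zero on which all auxiliary followers end at zero. Then each $[i\to j]$ replaces $x_j$ by $(1-\alpha_{ij})x_j+\alpha_{ij}x_i$ and leaves $x_i=0$. Hence $W$ acts by
\[
(x_1,x_2,0,x_4)\mapsto\big(\alpha_{12}x_2,\ \eta x_1+\alpha_{23}\alpha_{34}x_4,\ 0,\ (1-\alpha_{34})x_4\big),
\]
where $\eta=\alpha_{13}\alpha_{23}(1-\alpha_{23})$. Two consecutive copies of $W$ multiply $(x_1,x_2)$ by the scalar $\alpha_{12}\eta$ and add a multiple of $(\alpha_{12},1-\alpha_{34})$. The final value of $(x_1,x_2)$ is therefore a multiple of this vector. So $\dim\cR_T\le17$ for all weights. By Theorem~\ref{thm1}, arbitrarily small changes of the dwell times restore the value $18$ for almost all weights.

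The third example shows why the links are assumed undirected. In $\mathcal H_1$, followers $1$ and $2$ listen to the leader. In $\mathcal H_2$, follower $3$ listens to $1$ and $2$. In $\mathcal H_3$, follower $4$ listens to $3$. Along $(\mathcal H_1,\mathcal H_2,\mathcal H_3,\mathcal H_2)$, the follower sequences $1,3,4,4$ and $2,2,2,3$ are disjoint paths that respect the directions. However, $x_1$ and $x_2$ are constant after $t_1$, and $(x_3,x_4)$ depends on them only through $w_{31}x_1+w_{32}x_2$. Thus $\dim\cR_{\{3,4\}}\le1$ for all fixed link weights and all dwell times.

\section{Conclusions and Future Work}

For undirected consensus networks, structural controllability along a prescribed switching sequence has been characterized by disjoint paths in a layered graph. The same count gives the dimension of the reachable subspace on every target set. It is attained by almost all fixed symmetric weights for integrator agents with rationally independent dwell times. For identical controllable agents of order $d$, the dimension is $d$ times the count for almost all weights, gains and dwell times. Designing a controllable schedule thus becomes a combinatorial problem, which we solved for the worst-case number of jointly connected windows and for the cheapest single-link schedule.

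Several questions remain open. The last two examples show that equal dwell times and directed links need criteria different from the path count. It would also be useful to bound the control energy in terms of the layered graph, and to find cheapest schedules when the available topologies contain several links.

\end{document}
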